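# MINIMAX RATES FOR ESTIMATING OPTIMAL BLOCK REPLACEMENT POLICIES FROM A POOLED FAILURE LOG

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A fleet of $m$ like parts, initially in equilibrium, is operated for a time $\tau$. Failure times are logged without their locations, and planned replacements must be at least $\Delta$ apart. Suppose that the failure rate is increasing and bounded away from zero and infinity, that the renewal density has $r$ bounded derivatives, and that the cost has a nondegenerate minimum in a known interval. Over all sequential schedules and all estimators, the minimax error for the optimal block length is shown to be of order
$$\operatorname{med}\Big\{\tau^{-r/(2r+1)},\ \big[\Delta(1+m\Delta)/\tau\big]^{r/(2r+2)},\ (m\tau)^{-r/(2r+1)}\Big\},$$
uniformly in $m$ and $\Delta$. The rate of Crowell and Sen is therefore optimal for one part. A growing fleet multiplies their sample size by $m$ only if a whole round of replacements takes no longer, in order, than a kernel bandwidth.

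## 0. NOTATION

A lifetime distribution $F$ has density $f$, survival function $S$, failure rate $\lambda=f/S$, mean $\mu$, renewal function $H$ and renewal density $h$. We write $h^{(j)}$ for a $j$-th derivative, $I[\ ]$ for an indicator, and $\operatorname{med}$ for the middle one of three numbers. A dot denotes differentiation in a parameter $\theta$. The unit mass at $a$ is $\delta_a$. For a signed measure $\eta$, $\|\eta\|$ is its total variation and $\eta(v)=\int v\,d\eta$. The $L^2$ norm is $\|\ \|_2$.

The letter $K$ is a positive constant that may change from line to line. It may depend on the costs and on the quantities fixed in A1–A4 below. It never depends on $m$, $\Delta$, $\tau$, the schedule, or the parameters $c,\epsilon,\theta$.

## 1. INTRODUCTION

Under a block replacement policy, parts are replaced on failure at cost $C_1$, and at times $T,2T,\dots$ at cost $C_2<C_1$. The long-run cost per part and per unit time is
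$$B(T)=\frac{C_1H(T)+C_2}{T};$$
see Barlow and Proschan (1965). Its minimizer $\phi^*$ is a zero of
$$D(t)=t^2B^{(1)}(t)=C_1th(t)-C_1H(t)-C_2 .$$
Crowell and Sen (1989) estimate $\phi^*$ by stochastic approximation, as Frees and Ruppert (1985) did for age replacement. When $h$ has $r$ derivatives, their error after $n$ blocks is of order $n^{-r/(2r+1)}$.

There is an apparently easy way to improve on this. Block replacement is used for fleets, such as the lamps of a town, because it requires no record of individual ages. The estimator of Crowell and Sen requires none either, since each step is linear in the failure counts. It can be applied to the pooled log of $m$ sockets, and the variance of each step is then divided by $m$. This suggests the rate $(m\tau)^{-r/(2r+1)}$ after operating time $\tau$.

That calculation relies on their convention that replacements take no time, so that the whole fleet is renewed at one instant. Suppose instead that a crew needs time $\Delta$ to get from one planned replacement to the next. We determine how much of the improvement remains. Under the assumptions in the summary, which are made precise in Section 2, the answer is given by an effective fleet size. Put
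$$\Delta_*=\Delta(1+m\Delta),\qquad m_e(c)=\operatorname{med}\{1,\ c/\Delta_*,\ m\},\tag{1.1}$$
with $m_e(c)=m$ if $\Delta=0$. For detecting a feature of $f$ of width $c$, the best schedule makes the pooled fleet worth $m_e(c)$ separately observed sockets, up to a constant. The minimax error is of order $c_*^{\,r}$, where
$$c_*=\operatorname{med}\big\{\tau^{-1/(2r+1)},\ (\Delta_*/\tau)^{1/(2r+2)},\ (m\tau)^{-1/(2r+1)}\big\}\tag{1.2}$$
is the solution of $\tau c^{2r+1}m_e(c)=1$.

For example, suppose a round of the fleet takes a fixed positive time $m\Delta$, however short. Then extra sockets do not improve the rate until $m$ is of order $\tau^{1/(2r+1)}$. Beyond that size the rate is $(m\tau)^{-r/(2r+2)}$. This is the exponent that Polyak and Tsybakov (1990) found for minimizing a function with $r+1$ derivatives from noisy values alone, although here every failure time is known exactly.

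Inference from superposed renewal processes goes back to Cox and Smith (1954), who related the variance of the pooled count to the renewal function. Zhang, Tian, Escobar and Meeker (2017) treat parametric likelihoods. Li, Ye and Tang (2021) prove consistency and asymptotic normality of a nonparametric estimator of $F$. For block replacement, Ganesaraman and Kulkarni (2026) study the regret of choosing among finitely many block lengths. We know of no earlier minimax rate for a pooled log in which the observer chooses the planned replacements.

Section 2 proves the lower bound. The reduction to two distributions is the usual one for a density at a point (Farrell, 1972). The work lies in bounding the information in the log uniformly in $m$, when feedback through the schedule makes the sockets dependent. We do so by transferring failures between sockets, which leaves the log unchanged. A related use of pairs of summands, for independent real variables, appears in Johnson and Barron (2004) and in Artstein, Ball, Barthe and Naor (2004).

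Section 3 attains the bound with a fixed schedule built from the complementary sequences of Golay (1961). The results give the order of the estimation error. We do not seek sharp constants or minimize the cost incurred while learning.

## 2. THE LOWER BOUND

Socket $i$ has right-continuous age process $A_i(t)$ and failure count $N_i(t)$, with intensity $\ell_i(t)=\lambda(A_i(t-))$. Failed parts are replaced at once. The fleet has been run to failure before time 0, so the initial ages are independent with law $\pi(da)=S(a)\,da/\mu$. They are not observed. The data are the *log* $N=N_1+\dots+N_m$ on $(0,\tau]$. The numbers $m\ge1$, $\Delta\ge0$ and $\tau\ge1$ are known.

A *$\Delta$-schedule* is a measurable rule that assigns finitely many planned replacements in $[0,\tau]$, each in a specified socket, to every log and every value of an independent random seed. Any two planned replacements must be at least $\Delta$ apart. Those in $[0,t]$ may depend only on the seed and on the log before $t$. A *statistic* is a function of the seed and the log. The procedure of Crowell and Sen uses a 0-schedule.

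Fix an integer $r\ge1$ and constants $0<T_1<T_2<\infty$, $0<\alpha<\beta$, $Q>0$ and $\kappa>0$. Let $\mathcal C$ be the class of distributions satisfying A1–A3.

**A1:** $\lambda$ is nondecreasing and $\alpha\le\lambda\le\beta$.

**A2:** On $[T_1,T_2]$, $h$ has $r$ continuous derivatives and $|h^{(r)}|\le Q$.

**A3:** For some $\phi^*=\phi^*(F)\in(T_1,T_2)$, $(t-\phi^*)D(t)\ge\kappa(t-\phi^*)^2$ on $[T_1,T_2]$.

Thus $\phi^*$ minimizes $B$ on $[T_1,T_2]$. For a lower bound, the class must leave room to perturb one of its members.

**A4:** $\mathcal C$ contains an $F_0$ with $\int_0^\infty[\lambda(\infty)-\lambda(t)]\,dt<\infty$ such that, on $[T_1,T_2]$, $\lambda$ has a positive continuous derivative, $|h^{(r)}|<Q$ and $D^{(1)}>\kappa$.

For instance, $S(t)=2e^{-2t}-e^{-3t}$ has a failure rate rising from 1 to 2, and $h(t)=(3-e^{-4t})/2$. If $C_2/C_1<1/8$, it satisfies A4 for any $T_1<\phi^*<T_2$, with $\alpha=1$, $\beta=2$, $Q$ large and $\kappa$ small.

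Write $\phi_0=\phi^*(F_0)$. Fix an odd, infinitely differentiable $\Psi$ supported in $(-1,1)$ with $\Psi^{(1)}(0)=1$. For small positive $\epsilon$ and $c$, put $\gamma=\epsilon c^r$ and define $F_\theta$ by
$$S_\theta(t)=S_0(t)-\theta\gamma c\,\Psi\Big(\frac{t-\phi_0}{c}\Big),\qquad 0\le\theta\le1 .\tag{2.1}$$

**Theorem 2.1:** Assume A4. There are $K$ and $\tau_0$ such that, for all $m\ge1$, $\Delta\ge0$ and $\tau\ge\tau_0$, every $\Delta$-schedule and every statistic $\hat\phi$ satisfy
$$\sup_{F\in\mathcal C}P_F\{|\hat\phi-\phi^*(F)|\ge c_*^{\,r}/K\}\ge\tfrac14 .$$

**Theorem 2.2:** Assume A4. There are $\epsilon_0,c_0>0$ such that, for $\epsilon\le\epsilon_0$ and $c\le c_0$, every $\Delta$-schedule and every bounded statistic $G$ satisfy
$$\Big(\frac{d}{d\theta}E_\theta G\Big)^2\le K\gamma^2c\,\tau\,m_e(c)\,E_\theta G^2 .$$

Theorem 2.2 bounds the Fisher information in the log by $K\gamma^2c\tau m_e(c)$. We first collect the standard facts that will be needed, and then prove four lemmas.

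Let $\mathcal F_t$ be generated by the seed, the initial ages and $N_1,\dots,N_m$ up to time $t$. The processes $M_i=N_i-\int\ell_i\,dt$ are martingales without common jumps. For square-integrable predictable $v_i$,
$$E\Big(\sum_i\int v_i\,dM_i\Big)^2=\sum_iE\int v_i^2\ell_i\,dt .\tag{2.2}$$
Given $\mathcal F_x$ at a stopping time $x$, the remaining failures have density
$$\prod_i\exp\Big\{\int_{(x,\tau]}\log\ell_i\,dN_i-\int_x^\tau(\ell_i-1)\,dt\Big\}\tag{2.3}$$
with respect to $m$ independent unit-rate Poisson processes. See Andersen, Borgan, Gill and Keiding (1993, Chapter II). Almost surely no failure coincides with a planned replacement.

Under A1, each socket can be driven by its own Poisson *clock* of rate $\beta$, whose rings carry independent uniform marks in $[0,\beta]$. A ring causes a failure if its mark is at most the current failure rate. A ring with mark at most $\alpha$ is called a *shock*; it causes a failure at any age. Two sockets with the same clock and the same planned replacements have equal ages after the first shock. In particular, the transition kernel $\mathcal P_t$ of an undisturbed age process satisfies
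$$\|\eta\mathcal P_t\|\le e^{-\alpha t}\|\eta\|\qquad\text{whenever }\eta(1)=0 .\tag{2.4}$$

**Lemma 2.1:** There are $\epsilon_0,c_0\in(0,1]$ such that the following hold for $\epsilon\le\epsilon_0$ and $c\le c_0$.

(a) The $F_\theta$ belong to $\mathcal C$ and have a common mean.

(b) $|\dot\lambda|\le K\gamma$, and $\dot\lambda$ vanishes outside $\mathcal W=[\phi_0-c,\phi_0+c]\subset(T_1,T_2)$. Also $\|\dot\pi\|\le K\gamma c$.

(c) $|\phi^*(F_1)-\phi_0|\ge\gamma/K$.

**Proof:** The mean is constant because $\int\Psi=0$. Put
$$e(t)=f_\theta(t)-f_0(t)=\theta\gamma\Psi^{(1)}\big((t-\phi_0)/c\big).$$
Since $S_0\ge e^{-\beta T_2}$ on $\mathcal W$, differentiation of $f_\theta/S_\theta$ and of $S_\theta/\mu$ gives (b). The slope of the failure rate changes only on $\mathcal W$, and by at most $K\gamma/c\le K\epsilon$. Hence A1 is preserved.

The renewal equation gives
$$h_\theta-h_0=e+e*(h_0+h_\theta+h_0*h_\theta).$$
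The function in parentheses is bounded on $[0,T_2]$, since $h\le\beta$ under A1. Placing derivatives on $e$ shows that $|(h_\theta-h_0)^{(j)}|\le K\epsilon$ there for $0\le j\le r$. Now $D^{(1)}(t)=C_1th^{(1)}(t)$ and $D_0(T_1)<0<D_0(T_2)$. The strict inequalities in A4 therefore give A2 and A3 for small $\epsilon_0$.

Finally, $\int|e|\le K\gamma c$, so $D_1(\phi_0)=C_1\phi_0\gamma+O(\gamma c)$. Since $D_1^{(1)}\le K$, part (c) follows for small $c_0$. ∎

From now on $\theta$ is fixed and omitted. The next step is to express $dEG/d\theta$ through a random variable with a small second moment.

Let $\sigma$ be the time of the last planned replacement of socket $i$ in $[0,t]$, and put $\sigma=0$ if there is none. Define
$$\eta_i(t)=I[\text{there is none}]\,\dot\pi\mathcal P_t+\int_\sigma^t\dot\lambda(A_i(x))\,(\delta_0-\delta_{A_i(x)})\mathcal P_{t-x}\,dx ,$$
$$u_i(t)=\dot\lambda(A_i(t-))+\eta_i(t)(\lambda),\qquad \nu_i(t)=u_i(t)\delta_0-\ell_i(t)\eta_i(t),\qquad U=\sum_iu_i .$$
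These processes are predictable. The measure $\eta_i(t)$ has total mass zero, so $\nu_i(t)$ has total mass $u_i(t)$.

During a time interval of length $T_1$, only the part in service at its start can be older than $T_1$. Hence $A_i$ spends at most time $2c$ in $\mathcal W$ during any such interval. Together with (2.4), this gives the deterministic bounds
$$\|\eta_i(t)\|\le K\gamma c,\qquad \int_0^\tau\|\nu_i(t)\|^2dt\le K\gamma^2c\tau .\tag{2.5}$$

Let $\zeta_i(x)$ be the time of the first replacement of either kind in socket $i$ after $x$, or $\tau$ if there is none. Put
$$\chi(a,b,v)=\frac{S(b+v)S(a)}{S(b)S(a+v)}\cdot\frac{\lambda(b+v)-\lambda(a+v)}{\lambda(a+v)},$$
$$L_i(x,t;b)=1+\int_{(x,t]}I[s\le\zeta_i(x)]\,\chi(A_i(x),b,s-x)\,dM_i(s).\tag{2.6}$$
With $a=A_i(x)$ and $v=\min(t,\zeta_i(x))-x$, integration shows that $L_i$ is the first factor of $\chi$, multiplied by $\lambda(b+v)/\lambda(a+v)$ if the part has failed by time $t$. Thus $L_i(x,\tau;b)$ is the factor by which (2.3) changes when the age of socket $i$ at time $x$ is changed to $b$.

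Let $q(v)=\lambda(\infty)-\lambda(v)$. Then $|\lambda(b+v)-\lambda(a+v)|\le q(v)$, and $\int q\le K$ by A4. Consequently
$$1/K\le L_i\le K,\qquad|\chi(a,b,v)|\le Kq(v),\qquad\int_0^\infty q^2\le K .\tag{2.7}$$

Finally, define
$$Z_i(x,t)=\int L_i(x,t;b)\,\nu_i(x)(db),\qquad \Lambda_j(dx,t)=\frac{L_j(x,t;A_j(x-))}{\ell_j(x)}\,dN_j(x)-dx,$$
and, for $m\ge2$,
$$W_t=\frac1{m-1}\sum_{i\ne j}\int_{(0,t]}Z_i(x,t)\,\Lambda_j(dx,t).$$

**Lemma 2.2:** If $m\ge2$ and $G$ is a bounded statistic, then $dEG/d\theta=E[GW_\tau]$.

**Proof:** We begin with a pathwise identity for one socket, dropping the index $i$. Let $\Phi(x)=\int L(x,\tau;b)\,\eta(x)(db)$.

Consider the service interval of one part, ending at $\zeta$. Let $w=\lambda$ if it ends in failure and $w=1$ otherwise. On this interval,
$$L(x,\tau;b)=\frac{g_x(b)}{g_x(A(x))},\qquad g_x(b)=w(b+\zeta-x)\frac{S(b+\zeta-x)}{S(b)} .$$
Along an age process $\tilde A$ with kernel $\mathcal P_t$, the quantity $g_x(\tilde A(x))$ has logarithmic derivative $\lambda(\tilde A(x))$ between renewals. It jumps to $g_x(0)$ at the same rate. Its drift is therefore $\lambda(\tilde A(x))g_x(0)$. By the definition of $\eta$, it follows that $\eta(x)(g_x)$ is absolutely continuous, with derivative
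$$\eta(x)(\lambda)\,g_x(0)+\dot\lambda(A(x))\,[g_x(0)-g_x(A(x))].$$
Since $g_x(A(x))$ has logarithmic derivative $\ell(x)$, we obtain, for almost every $x$,
$$\Phi^{(1)}(x)=u(x)L(x,\tau;0)-\dot\lambda(A(x))-\ell(x)\Phi(x)=Z(x,\tau)-\dot\lambda(A(x)).$$

At a failure time $x$ we have $\Phi(x-)=\eta(x)(\lambda)/\ell(x)$ and $L(x,\tau;0)=1$. Hence
$$\frac{Z(x,\tau)}{\ell(x)}=\frac{\dot\lambda(A(x-))}{\ell(x)}-[\Phi(x)-\Phi(x-)].$$
Because $\eta$ has mass zero, $\Phi$ vanishes at $\tau$ and just before each planned replacement. It also vanishes just after a planned replacement, where $\eta=0$. Summing the continuous and jump parts gives
$$\int_0^\tau Z_i(x,\tau)\Big[\frac{dN_i(x)}{\ell_i(x)}-dx\Big]=\Phi_i(0)+\int_0^\tau\frac{\dot\lambda(A_i(x-))}{\ell_i(x)}\,dM_i(x).\tag{2.8}$$

Fix the seed. Let $V(x,y,a)$ be the expectation of $G$ when the log through time $x$ is $y$ and the vector of ages at $x$ is $a$. Write $a^{i,b}$ for $a$ with its $i$-th coordinate changed to $b$. The schedule sees only the log. So by (2.3), multiplying $G$ by $L_i(x,\tau;b)$ changes the $i$-th age to $b$ in $E[G\mid\mathcal F_x]=V(x,y,A(x))$. The same is true for two sockets at once.

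In particular, $E[G\Phi_i(0)]$ is the contribution of the initial law of socket $i$ to $dEG/d\theta$. The last term of (2.8) is the score of the $i$-th factor of (2.3). Differentiation under the expectation is justified by the bounds on $\lambda$ and $\dot\lambda$. Therefore
$$\frac{d}{d\theta}EG=\sum_iE\Big[G\int_0^\tau Z_i(x,\tau)\Big\{\frac{dN_i(x)}{\ell_i(x)}-dx\Big\}\Big].\tag{2.9}$$

We now transfer each failure in (2.9) to a socket $j\ne i$. Let $y_x$ be the log before $x$ with a point added at $x$. If socket $i$ fails at $x$, then
$$E[GL_i(x,\tau;b)\mid\mathcal F_x]=V\big(x,y_x,A(x-)^{i,b}\big).$$
If instead socket $j$ fails at $x$, restoring its former age gives
$$E[GL_i(x,\tau;b)L_j(x,\tau;A_j(x-))\mid\mathcal F_x]=V\big(x,y_x,A(x-)^{i,b}\big).$$
The common right side is predictable, and both $dN_i/\ell_i$ and $dN_j/\ell_j$ have compensator $dx$. Hence the braces in (2.9) may be replaced by $\Lambda_j(dx,\tau)$. Averaging over $j\neq i$ proves the lemma. ∎

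**Lemma 2.3:** Let $\Xi(t)=U(t)^2+\sum_i\|\nu_i(t)\|^2$. If $m\ge2$, then
$$EW_\tau^2\le\frac Km\,E\int_0^\tau\Xi(t)\,dt .$$

**Proof:** Put
$$R_j(x,t)=I[t\le\zeta_j(x)]\,\frac{\chi(0,A_j(x-),t-x)}{\ell_j(x)} .$$
Among the failure times $x<t$ of socket $j$, only the last can have $R_j(x,t)\ne0$. So for any $v$,
$$\Big(\int_{(0,t)}v(x)R_j(x,t)\,dN_j(x)\Big)^2\le K\int_{(0,t)}v(x)^2q(t-x)^2\,dN_j(x).\tag{2.10}$$
If $v$ is bounded and predictable, (2.6) gives
$$\int_{(0,t]}v(x)\Lambda_j(dx,t)=\int_{(0,t]}\Big[\frac{v(s)}{\ell_j(s)}+\int_{(0,s)}v(x)R_j(x,s)\,dN_j(x)\Big]dM_j(s).$$
By (2.2), (2.7) and (2.10), it follows that for every $l$ and $t$,
$$E\Big(\sum_{j\ne l}\int_{(0,t]}v(x)\Lambda_j(dx,t)\Big)^2\le Km\,E\int_0^tv(x)^2dx .\tag{2.11}$$

Next put $z_l(x,t)=\int\chi(A_l(x-),b,t-x)\,\nu_l(x)(db)$. For fixed $t$ this is predictable in $x$, and
$$|z_l(x,t)|\le Kq(t-x)\|\nu_l(x)\| .$$
Different sockets have no common jumps. The product rule therefore gives
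$$(m-1)\,dW_t=\sum_l[J_{1l}(t)+J_{2l}(t)+J_{3l}(t)]\,dM_l(t),$$
where
$$J_{1l}(t)=\frac{U(t)-u_l(t)}{\ell_l(t)},\qquad J_{2l}(t)=\int_{(0,t)}\sum_{i\ne l}Z_i(x,t-)\,R_l(x,t)\,dN_l(x),$$
$$J_{3l}(t)=\sum_{j\ne l}\int_{(0,t)}I[t\le\zeta_l(x)]\,z_l(x,t)\,\Lambda_j(dx,t-).$$
We bound the three terms in turn.

(i) Clearly $J_{1l}^2\le K\Xi$.

(ii) After a failure time $x$ of socket $l$, the processes $Z_i(x,\cdot)$, $i\ne l$, are orthogonal martingales. They start at $u_i(x)$ and are bounded by $K\|\nu_i(x)\|$. Given $\mathcal F_x$, their sum thus has second moment at most $K\Xi(x)$. By (2.10),
$$E\int_0^\tau J_{2l}^2\,dt\le KE\int_0^\tau\Xi\,dN_l\le KE\int_0^\tau\Xi\,dx .$$

(iii) The indicator in $J_{3l}$ is not predictable in $x$. To remove it, let $\mathcal S_1,\mathcal S_2,\dots$ be the service intervals of the successive parts in socket $l$, open on the left and closed on the right. When $t\in\mathcal S_n$, the indicator equals $I[x\in\mathcal S_n]$, apart from one endpoint that carries no mass. Hence
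$$J_{3l}(t)^2\le\sum_n\Big(\sum_{j\ne l}\int_{(0,t)}I[x\in\mathcal S_n]\,z_l(x,t)\,\Lambda_j(dx,t-)\Big)^2 .$$
Each integrand is now predictable, and a fixed $t$ is almost surely not a failure time. Applying (2.11) for each $n$ and summing gives
$$EJ_{3l}(t)^2\le Km\,E\int_0^tq(t-x)^2\|\nu_l(x)\|^2dx .$$

After integration in $t$ and summation over $l$, each of (i)–(iii) contributes at most $KmE\int\Xi$. The lemma follows from (2.2). ∎

The restriction on the crew has not yet been used. It enters through $U$.

**Lemma 2.4:** Under every $\Delta$-schedule,
$$E\int_0^\tau U(t)^2dt\le K\gamma^2c\,\tau\,m\,m_e(c).$$

**Proof:** Run a twin fleet from the same initial ages and the same clocks, with no planned replacements. Mark its quantities by $\circ$. Extend both fleets, identically and in equilibrium, back to time $-T_2$.

Differentiating $\pi\mathcal P_t=\pi$ in $\theta$ by Duhamel's formula gives
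$$\dot\pi=\dot\pi\mathcal P_t+\int_0^t\!\!\int\dot\lambda(a)(\delta_0-\delta_a)\mathcal P_{t-x}\,\pi(da)\,dx=E\eta_i^\circ(t).$$
Thus $Eu_i^\circ(t)=\pi(\dot\lambda)+\dot\pi(\lambda)$. This is the derivative of $\pi(\lambda)=1/\mu$, which is zero by Lemma 2.1(a). The $u_i^\circ(t)$ are independent and have second moments at most $K\gamma^2c$. Hence
$$EU^\circ(t)^2\le K\gamma^2cm .\tag{2.12}$$

To compare the two fleets, let $s$ be the last planned replacement of socket $i$ up to time $t$. Let $s+\xi$ be the time of the next shock in that socket. Define
$$e_i(t)=I[t<s+\xi],\qquad\omega_i(t)=e^{-\alpha(t-s-\xi)^+},$$
both being zero if there is no such $s$. If $e_i(t)=0$, then $A_i(t)=A_i^\circ(t)$. By (2.4) and (2.5),
$$\|\eta_i(t)-\eta_i^\circ(t)\|\le K\gamma c\,\omega_i(t).$$

Put $p=\min(m,1+1/\Delta)$. The interval $(t-j-1,t-j]$ contains at most $1+1/\Delta$ planned replacements. Each is a stopping time for the clocks, so its waiting time $\xi$ is exponential with rate $\alpha$, and $Ee^{-2\alpha(j-\xi)^+}\le2e^{-\alpha j}$. Sum over $j\ge0$ by Minkowski's inequality. Since also $e_i\le\omega_i\le1$,
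$$E\Big(\sum_ie_i(t)\Big)^2\le E\Big(\sum_i\omega_i(t)\Big)^2\le Kp^2 .\tag{2.13}$$

Let $X(t)$ count the sockets with $e_i(t)=1$ for which $A_i(t)$ or $A_i^\circ(t)$ lies in $\mathcal W$. For almost every $t$,
$$|U(t)-U^\circ(t)|\le K\gamma\Big[c\sum_i\omega_i(t)+X(t)\Big].\tag{2.14}$$
A socket counted by $X(t)$ holds, in one of the two fleets, a part installed at some time $x$ in $\mathcal I=t-\mathcal W$. This interval has length $2c$. Accordingly $X\le X_1+X_2+X_3$, where the three terms count the following cases.

(i) *The part was installed by a planned replacement.* Then $X_1\le\min(m,1+2c/\Delta)$. Each of the at most $1+\tau/\Delta$ planned replacements contributes to $X_1$ for a time at most $2c$. Each socket contributes for a total time at most $Kc\tau$. Therefore
$$\int_0^\tau X_1^2\,dt\le Kcp\tau\min(m,1+2c/\Delta).$$

(ii) *The part was installed on failure, and $e_i(x-)=1$.* The number of rings in $\mathcal I$ with $e_i(x-)=1$ has compensator $\beta\int_{\mathcal I}\sum_ie_i(x)\,dx$. By (2.13),
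$$EX_2(t)^2\le K(cp+c^2p^2).$$

(iii) *The part was installed on failure, and $e_i(x-)=0$.* Then the failure occurred in both fleets. Since $e_i(t)=1$, socket $i$ belongs to the set $\mathcal J$ of sockets having a planned replacement in $[t-T_2,t]$. We have $|\mathcal J|\le Kp$. It must be shown that the schedule cannot aim $\mathcal J$ at the sockets that failed in $\mathcal I$.

Condition on the seed, the ages at $-T_2$, and the pooled failure times of the original fleet in $(-T_2,\tau]$. These determine the planned replacements and $\mathcal J$. Condition also on the sockets of all failures except one, at time $x$. The probability that this failure belongs to socket $j$ is proportional to the likelihood of the record of socket $j$ with the failure, divided by its likelihood without it. That ratio is $\ell_j(x)L_j(x,\tau;0)$, evaluated on the record without the failure. By (2.7) it lies in $[1/K,K]$.

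The failure therefore belongs to $\mathcal J$ with conditional probability at most $Kp/m$. By successive conditioning, two given failures both do so with probability at most $(Kp/m)^2$. The number of failures in $\mathcal I$ is at most the number of rings, which is Poisson with mean $2\beta mc$. Hence
$$EX_3(t)^2\le K(cp+c^2p^2).$$

Combine (2.12)–(2.14) with (i)–(iii), and use $p\le m$ and $cp\le1+\min(m,c/\Delta)$. This gives
$$E\int_0^\tau U^2dt\le K\gamma^2c\tau\,[\,m+p\min(m,c/\Delta)\,].$$
If $\Delta\ge1$, the bracket is at most $2m$. If $\Delta<1$, then $p\le4m/(1+m\Delta)$, and the bracket is at most $m+4m\min(m,c/\Delta_*)$. In both cases it is at most $5m\,m_e(c)$. ∎

**Proof of Theorem 2.2:** For $m\ge2$, Lemmas 2.3 and 2.4 and (2.5) give $EW_\tau^2\le K\gamma^2c\tau m_e(c)$. The result follows from Lemma 2.2 and the Cauchy–Schwarz inequality.

For $m=1$, use the ordinary score in place of $W_\tau$. It is the sum of $\dot S/S$, evaluated at the initial age, and $\int\dot\lambda(A_1(t-))\,dM_1(t)/\ell_1(t)$. Its second moment is at most $K\gamma^2c\tau$. ∎

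**Proof of Theorem 2.1:** Take $c=c_*$. Since $c_*\le\tau^{-1/(2r+1)}$, we have $c\le c_0$ for $\tau\ge\tau_0$. Also $\gamma^2c\tau m_e(c)=\epsilon^2$.

Apply Theorem 2.2 to the indicator that $\hat\phi$ is closer to $\phi^*(F_1)$ than to $\phi_0$. The probabilities of this event under $F_0$ and $F_1$ differ by at most $K\epsilon$. Fix $\epsilon\le\epsilon_0$ so that this is at most $1/2$. Under at least one of the two distributions, the error is then at least $|\phi^*(F_1)-\phi_0|/2$ with probability at least $1/4$. Lemma 2.1(c) completes the proof. ∎

## 3. ATTAINING THE BOUND

In this section $F$ is any member of $\mathcal C$, $\rho=1/\mu\in[\alpha,\beta]$, and $\tau\ge\max(1,10T_2)$. We construct two estimators of integrals of $h$. The first uses no planned replacements and will suffice when $m_e(c_*)=1$. The second uses bursts of planned replacements and covers all other cases.

**Lemma 3.1:** If the planned replacements are fixed in advance, then
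$$\operatorname{Var}\int v\,dN_i\le K\|v\|_2^2$$
for every nonrandom $v\in L^2(0,\tau)$.

**Proof:** The mean intensity is at most $\beta$. By the shock coupling, conditioning on a failure at $x$ changes the mean intensity at $y>x$ by at most $\beta e^{-\alpha(y-x)}$. The variance is therefore at most
$$\beta\|v\|_2^2+\beta^2\iint|v(x)v(y)|e^{-\alpha|x-y|}\,dx\,dy\le K\|v\|_2^2 .\qquad∎$$

The first estimator rests on the second-order structure used by Cox and Smith (1954). Let $w$ be bounded and vanish outside $(0,T_2]$. Put $\tau'=\tau-T_2$ and
$$\Gamma(a)=\frac1{m\tau'}\iint_{0<x\le\tau',\ x<y}w(y-x)\,[dN(x)-ma\,dx]\,[dN(y)-ma\,dy].$$
Let $\hat\rho$ be $N(\tau)/(m\tau)$ truncated to $[\alpha,\beta]$.

We use the following inequality of Ibragimov (1962). Suppose two $\sigma$-fields satisfy $|P(E_2\mid E_1)-P(E_2)|\le\varphi$ for all nonnull $E_1$ in the first and all $E_2$ in the second. Then square-integrable variables measurable with respect to them have correlation at most $2\varphi^{1/2}$ in absolute value.

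**Lemma 3.2:** With no planned replacements,
$$E\min\Big\{1,\Big(\frac{\Gamma(\hat\rho)}{\hat\rho}+\hat\rho\int w-\int wh\Big)^2\Big\}\le\frac{K(1+\|w\|_2^2)}{\tau}.$$

**Proof:** Write $m\tau'\Gamma(\rho)=\sum_{i,j}\Gamma_{ij}$, where $\Gamma_{ij}$ is the double integral against $dN_i(x)-\rho\,dx$ and $dN_j(y)-\rho\,dy$. The terms with $i\ne j$ have mean zero, and stationarity gives
$$E\Gamma(\rho)=\rho\int w(h-\rho).$$

Two off-diagonal terms are uncorrelated unless they involve the same pair of sockets. Conditioning on $N_1$ and using Lemma 3.1 twice gives $E\Gamma_{12}^2\le K\tau\|w\|_2^2$.

For $\Gamma_{11}$, cut the range of $x$ into unit intervals, the last possibly shorter. Each piece depends on the age process during a time at most $1+T_2$. Bounding the failures by the rings of the clock shows that each piece has second moment at most $K\|w\|_2^2$. By (2.4), Ibragimov's inequality applies across a time gap $s$ with $\varphi=e^{-\alpha s}$. Hence $\operatorname{Var}\Gamma_{11}\le K\tau\|w\|_2^2$. The diagonal terms are independent, so altogether
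$$\operatorname{Var}\Gamma(\rho)\le K\|w\|_2^2/\tau .$$

It remains to account for estimating $\rho$. Lemma 3.1 gives $E(\hat\rho-\rho)^2\le K/(m\tau)$. Expanding $\Gamma$ gives
$$\Gamma(\hat\rho)-\Gamma(\rho)=-\frac{\hat\rho-\rho}{\tau'}\int_0^\tau v(x)\,[dN(x)-m\rho\,dx]+m(\hat\rho-\rho)^2\int w ,$$
where $v$ is nonrandom and $|v|\le2\int|w|$. By Lemma 3.1 and the Cauchy–Schwarz inequality, this difference has mean absolute value at most $K\|w\|_2/\tau$. The lemma now follows from $\hat\rho\ge\alpha$ and $\min(1,x^2)\le|x|$. ∎

For the second estimator, suppose that $m\ge2$ and $\Delta\le c\le\min(1,T_2/2)$. The crew will work in bursts of
$$k=\lfloor\min(m/2,\ c/\Delta)\rfloor$$
sockets, each burst lasting at most time $c$. The failures caused by different bursts overlap in the log, and the schedule must allow their effects to be separated.

Let $g$ be the largest power of two not exceeding $\min\{m/(2k),\,T_2/(2c)\}$. Choose sign sequences $a$ and $b$ of length $g$ such that
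$$\sum_j(a_ja_{j+s}+b_jb_{j+s})=2g\,I[s=0]\qquad\text{for every integer }s,\tag{3.1}$$
terms with an index out of range being zero. These are Golay's (1961) complementary sequences. They are obtained from $a=b=(1)$ by repeatedly replacing $a$ and $b$ with the concatenations $(a,b)$ and $(a,-b)$. At each step the cross terms in (3.1) cancel.

Let $\varepsilon_0,\dots,\varepsilon_{2g-1}$ list $a$ followed by $b$. To each $j=0,\dots,2g-1$ assign $k$ sockets of its own, with phases
$$jc+i\Delta,\qquad 0\le i<k.$$
The phases lie in $[0,T_2)$ and are at least $\Delta$ apart modulo $T_2$. Among the sockets with $j<g$, let $\mathcal B_1$ and $\mathcal B_2$ consist of those with $\varepsilon_j=1$ and $\varepsilon_j=-1$, respectively. Define $\mathcal B_3$ and $\mathcal B_4$ in the same way for $j\ge g$.

The schedule has five stages, $s=0,\dots,4$. Each consists of $n+1$ periods of length $T_2$, where $n=\lfloor\tau/(5T_2)\rfloor-1$. Stage 0 has no planned replacements. In stage $s\ge1$, every socket of $\mathcal B_1\cup\dots\cup\mathcal B_s$ is replaced once a period, at its own phase. This $\Delta$-schedule simply introduces a staggered block replacement policy in four steps.

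For a function $v$ of period $T_2$, let $Y_s(v)$ be $n^{-1}\int v\,dN$ over the last $n$ periods of stage $s$. Put
$$\tilde Y_s(v)=Y_s(v)-Y_{s-1}(v)+\frac{|\mathcal B_s|}{m}Y_0(v),\qquad s=1,\dots,4 .$$
Let $w$ be bounded and vanish outside an interval of length $c$ in $[c,T_2]$. With $\tilde w$ its periodic extension, define
$$v_1(x)=\sum_{j<g}\varepsilon_j\tilde w(x-jc),\qquad v_2(x)=\sum_{j\ge g}\varepsilon_j\tilde w(x-jc),$$
$$\Theta(w)=\frac{\tilde Y_1(v_1)-\tilde Y_2(v_1)+\tilde Y_3(v_2)-\tilde Y_4(v_2)}{2gk},\qquad\Theta_0=\frac1{2gk}\sum_{s=1}^4\tilde Y_s(1).$$

**Lemma 3.3:** Under this schedule, $E\Theta_0=H(T_2)$ and
$$E\Theta(w)=\int w(x)\,\frac1k\sum_{i=0}^{k-1}h(x-i\Delta)\,dx .\tag{3.2}$$
Moreover,
$$\operatorname{Var}\Theta(w)\le\frac{K\|w\|_2^2}{\tau\min(m,c/\Delta_*)},\qquad\operatorname{Var}\Theta_0\le\frac{K}{\tau\min(m,c/\Delta_*)} .$$

**Proof:** In the periods used, a socket replaced at phase $\vartheta$ has mean intensity $h((x-\vartheta)\bmod T_2)$. A socket not yet touched has mean intensity $\rho$. Therefore
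$$E\tilde Y_s(v)=\sum\int_0^{T_2}v(x+\vartheta)h(x)\,dx,$$
the sum being over the sockets of $\mathcal B_s$. Taking $v=1$ gives $E\Theta_0=H(T_2)$. Also,
$$2gk\,E\Theta(w)=\sum_{i=0}^{k-1}\sum_{j,j'}\varepsilon_j\varepsilon_{j'}\int_0^{T_2}\tilde w\big(x+i\Delta+(j'-j)c\big)h(x)\,dx ,$$
where $j$ and $j'$ are both less than $g$ or both at least $g$. By (3.1), the terms with $j\ne j'$ cancel exactly. This proves (3.2).

The translates of $\tilde w$ have essentially disjoint supports, so $v_1^2$ and $v_2^2$ each integrate to $g\|w\|_2^2$ over a period. Under a fixed schedule the sockets are independent. Lemma 3.1 therefore gives
$$\operatorname{Var}\Theta(w)\le\frac{Km\|w\|_2^2}{\tau gk^2},\qquad\operatorname{Var}\Theta_0\le\frac{Km}{\tau g^2k^2}.$$
Finally, the choices of $g$ and $k$ give
$$\frac{gk^2}{m}\ge\frac1K\min\Big(k,\frac{k^2}{cm}\Big)\ge\frac1K\min\Big(m,\frac c\Delta,\frac c{m\Delta^2}\Big)\ge\frac1K\min\Big(m,\frac c{\Delta_*}\Big).\qquad∎$$

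**Theorem 3.1:** There are $K$ and $\tau_0$ with the following property. For all $m\ge1$, $\Delta\ge0$ and $\tau\ge\tau_0$, there are a $\Delta$-schedule fixed in advance and a statistic $\hat\phi$ such that
$$\sup_{F\in\mathcal C}E_F|\hat\phi-\phi^*(F)|\le Kc_*^{\,r}.$$

**Proof:** Let $c=c_*$, and take $\tau_0$ so large that $c\le\min\{1,(T_2-T_1)/2\}$. If $m_e(c)=1$, use Lemma 3.2 and put $k=1$. Otherwise $m\ge2$, $\Delta\le c$ and $m_e(c)=\min(m,c/\Delta_*)$, and we use Lemma 3.3.

We first choose a kernel that undoes the averaging in (3.2). On polynomials $\Pi$ of degree less than $r$, define
$$\mathcal A\Pi(u)=\frac1k\sum_{i=0}^{k-1}\Pi(u-i\Delta/c).$$
The shifts lie in $[0,1]$. In the basis of monomials, $\mathcal A$ is therefore triangular with unit diagonal and bounded entries, so its inverse is bounded.

For $t\in[T_1,T_2]$, let $t'$ be the nearest point of $[T_1+c,T_2-c]$. There is a unique polynomial $\mathcal K_t$ of degree less than $r$ such that
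$$\int_0^1\mathcal K_t(u)\,\mathcal A\Pi(u)\,du=\Pi\big((t-t')/c\big)\qquad\text{for all such }\Pi ,$$
and $|\mathcal K_t|\le K$ on $[0,1]$. Let $w_t(x)=c^{-1}\mathcal K_t((x-t')/c)$ on $[t',t'+c]$, and let $w_t=0$ elsewhere. Then $\|w_t\|_2^2\le K/c$. By A2 and Taylor's theorem, the right side of (3.2) with $w=w_t$ differs from $h(t)$ by at most $Kc^r$.

Let $\hat h(t)$ be the estimator corresponding to $w_t$, truncated to $[0,\beta]$. Estimate $H(T_2)$ by $\Theta_0$, or by Lemma 3.2 with $w=1$ on $(0,T_2]$. Truncate this estimate to $[0,\beta T_2]$ and call it $\hat H$. Put
$$\hat D(t)=C_1t\,\hat h(t)-C_1\Big[\hat H-\int_t^{T_2}\hat h(x)\,dx\Big]-C_2 .$$
The two lemmas and Minkowski's inequality give, uniformly in $t\in[T_1,T_2]$,
$$E[\hat D(t)-D(t)]^2\le K\Big[c^{2r}+\frac1{c\,\tau m_e(c)}\Big]\le Kc^{2r}.$$

To locate the zero we use inversion by a level set, as in Dette, Neumeyer and Pilz (2006):
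$$\hat\phi=T_1+\int_{T_1}^{T_2}I[\hat D(t)<0]\,dt .$$
The same formula with $D$ in place of $\hat D$ gives $\phi^*$. By A3, the two indicators can differ at $t$ only if $|\hat D(t)-D(t)|\ge\kappa|t-\phi^*|$. Chebyshev's inequality now gives
$$E|\hat\phi-\phi^*|\le\int_{T_1}^{T_2}\min\Big\{1,\frac{Kc^{2r}}{(t-\phi^*)^2}\Big\}dt\le Kc^r .\qquad∎$$

Let $\mathcal R$ be the infimum of $\sup_{F\in\mathcal C}E_F|\hat\phi-\phi^*(F)|$ over all $\Delta$-schedules and all statistics.

**Corollary 3.1:** Assume A4 and let $\tau\ge\tau_0$. Then
$$c_*^{\,r}/K\le\mathcal R\le Kc_*^{\,r}$$
for all $m$ and $\Delta$, and this order is attained without feedback. In particular:

(a) If $m=1$, then $\mathcal R$ is of order $\tau^{-r/(2r+1)}$, the rate of Crowell and Sen.

(b) Along any sequence with $m\to\infty$, $\mathcal R=O\big((m\tau)^{-r/(2r+1)}\big)$ if and only if $m\Delta=O\big((m\tau)^{-1/(2r+1)}\big)$.

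(c) If $m\Delta$ is held at a positive value, then $\mathcal R$ is of order $\min\{\tau^{-r/(2r+1)},(m\tau)^{-r/(2r+2)}\}$.

(d) If $\Delta$ is held at a positive value, or if $m\Delta^2\ge1$, then $\mathcal R$ is of order $\tau^{-r/(2r+1)}$ uniformly in $m$.

In (c) and (d) the constants may depend on the value held fixed.

**Proof:** The first assertion combines Theorems 2.1 and 3.1. Denote the three entries of (1.2) by $c_1,c_2,c_3$, so that $c_3\le c_1$.

In (a), $c_1=c_3$. In (b), $c_1/c_3\to\infty$, so $c_*=O(c_3)$ exactly when $c_2=O(c_3)$. Since $c_3^{2r+2}=c_3/(m\tau)$, this says that $m\Delta(1+m\Delta)=O(c_3)$, which is equivalent to $m\Delta=O(c_3)$.

In (c), $c_2$ is a constant multiple of $(m\tau)^{-1/(2r+2)}$, and the latter is at least $c_3$. In (d), $\Delta_*$ is bounded away from zero, so $c_2$ is at least a constant multiple of $c_1$. ∎
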